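# Output-Sensitive Bounds with Exponent 0.394p + O(1) for the Dual Variant of Benson's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a feasible multiobjective linear programme with a fixed number $p\ge2$ of objectives, all bounded below, and let $N$ be the total number of vertices and facets of its upper image. Ehrgott, Löhne and Shao proved that their dual variant of Benson's algorithm is finite. We show that every run has $O(N^{\kappa(p+1)})$ iterations, where $\kappa=1-\exp(-1/2)<0.394$. For rational data we give an implementation whose total running time is $N^{\kappa(p+1)+1}$ times a polynomial in the input length, and a related method that saves one factor $N$. The general time bounds known to us have exponent at least $\lfloor p/2\rfloor$, which exceeds $\kappa(p+1)$ for $p=6$ and for all $p\ge8$. The results rest on a new bound for the number of flags of a polytope in terms of its vertices and facets together. In that bound, $\kappa$ cannot be replaced by a number below $1/3$.

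**Keywords:** Multiobjective linear programming, outer approximation, geometric duality, output-sensitive complexity, upper bound theorem.

**MSC 2020 Classification:** 90C29, 90C05, 52B05, 52B55.

## 1 Introduction

Objective space methods solve a linear programme with $p$ objectives by computing the vertices and facets of a $p$-dimensional polyhedron $\mathcal P$, the upper image. The method of Benson (1998) approximates $\mathcal P$ by cutting planes. Ehrgott *et al.* (2007) apply cutting planes to the dual polyhedron $\mathcal D$ of Heyde and Löhne (2008). Their Theorem 5.6 states that this dual algorithm is finite, and its proof charges each iteration to a different face of $\mathcal D$.

Let $V$ and $F$ be the numbers of vertices and facets of $\mathcal P$, so that the output has $N=V+F$ entries. Hamel *et al.* (2014) reduced the number of linear programmes per iteration. Bökler and Mutzel (2015) proved that the dual algorithm is output-polynomial for fixed $p$, and that lexicographic tie-breaking avoids redundant cuts; see also Bökler (2018) and Csirmaz (2021). The number of cuts is then as small as possible, and the bottleneck is vertex enumeration. The time bounds of Bökler and Mutzel contain the factor $V^{\lfloor p/2\rfloor}$ from the upper bound theorem (McMullen, 1970). The recent analysis of Nemesch *et al.* (2026) uses the same kind of estimate.

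Two obstacles stand in the way of a smaller exponent in terms of $N$. First, intermediate polyhedra can be much larger than the final one (Bremner, 1999). Gift wrapping (Chand and Kapur, 1970; Swart, 1985) and primal–dual methods (Bremner *et al.*, 1998) were designed to work without such a sequence of complete intermediate descriptions. Second, a degenerate polytope can have few vertices and few facets but very many other faces (Avis *et al.*, 1997), and gift wrapping visits all of them.

In dimension four the number of faces is $O(N^{4/3})$, by an incidence bound of Edelsbrunner and Sharir (1991); see Eppstein *et al.* (2003). In dimension $p$, joins of polygons have $\Omega(N^{\lfloor(p+1)/3\rfloor})$ faces. We recall this example, and the question of the true maximum, from J. Erickson's online list of open problems. We know of no earlier upper bound with exponent $cp+O(1)$ for any $c<1/2$.

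We prove such a bound with
$$c=\kappa:=1-\exp(-1/2)=0.39346\ldots.$$
It holds even for flags, that is, for maximal chains of faces. This turns the finiteness theorem into the iteration bound $O(N^{\kappa(p+1)})$ for fixed $p$. We then give a vertex selection rule under which the dual algorithm stores only flags of the final polyhedron, so that for rational data the bound also controls the running time. No nondegeneracy assumption is made. The gain is measured in $V+F$: when $F$ is of order $V^{\lfloor p/2\rfloor}$, writing the output already takes that long.

Sections 2 and 3 collect the facts on cones and on the dual algorithm that we need. The bound on flags is proved in Section 4. Section 5 contains the algorithm and the main result, Theorem 5.2. Section 6 draws a consequence for weight set decompositions, and Section 7 compares the exponents.

## 2 Preliminaries

We write $e^j$ for unit vectors and $e$ for the all-ones vector. Constants in $O(\cdot)$, and polynomials denoted by $\operatorname{poly}$, may depend on $p$ but on nothing else.

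A *cone* is always a pointed, full-dimensional polyhedral cone. For a cone $\mathcal C\subseteq\mathbb R^r$, let $\mathcal H(\mathcal C)$ contain one linear form for each facet, chosen nonnegative on $\mathcal C$ and zero on that facet. Since $\mathcal C$ is pointed, these forms have no common zero other than the origin.

A *flag* of $\mathcal C$ is a chain of subspaces
$$\{0\}=E_0\subset E_1\subset\dots\subset E_r=\mathbb R^r$$
in which $E_i$ is the linear hull of an $i$-dimensional face. The flag is *spanned by* a set $Z$ if each $E_i$ is the linear hull of $Z\cap E_i$. Every face occurs in a flag, so the number of faces is at most $r+1$ times the number of flags.

We use three standard facts (Ziegler, 1995; McMullen and Schulte, 2002).

**(F1)** If $z$ generates an extreme ray of $\mathcal C$, then the image $\mathcal C/z$ of $\mathcal C$ in $\mathbb R^r/\mathbb Rz$ is a cone. Its faces are the images of the faces containing $z$. Its facets are given by the forms $h\in\mathcal H(\mathcal C)$ with $h(z)=0$.

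**(F2)** For each flag and each $i\in\{1,\dots,r-1\}$, exactly one other flag differs from it only in $E_i$. We call it the *$i$-neighbour*.

**(F3)** Any two flags are joined by a sequence of neighbouring flags.

## 3 Geometric Duality

Let $p\ge2$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $P\in\mathbb R^{p\times n}$. The problem is
$$\text{(P)}\qquad \text{minimize } Px \quad\text{subject to } x\in\mathcal X:=\{x\in\mathbb R^n: Ax\ge b\}.$$
As in Ehrgott *et al.* (2007), we assume throughout that $\mathcal X\neq\emptyset$ and that each objective is bounded below on $\mathcal X$. The vector of the $p$ minima is the ideal point $y^I$. The upper image $\mathcal P:=P(\mathcal X)+\mathbb R^p_{\ge}$ has $V$ vertices and $F$ facets, and $N:=V+F$.

With $\lambda(v):=(v_1,\dots,v_{p-1},1-\sum_{i<p}v_i)^T$, the dual polyhedron is
$$\mathcal D=\{v\in\mathbb R^p:\lambda(v)\ge0,\ v_p\le\lambda(v)^Ty\ \text{ for all }y\in\operatorname{vert}\mathcal P\}.$$
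By the geometric duality theorem (Heyde and Löhne, 2008), the vertices of $\mathcal D$ correspond bijectively to the facets of $\mathcal P$. The non-vertical facets of $\mathcal D$ correspond bijectively to the vertices of $\mathcal P$.

We work with the homogeneous form of $\mathcal D$, the cone
$$\mathcal C_{\mathcal D}:=\{(w,t)\in\mathbb R^{p+1}: w\ge0,\ t\le w^Ty\ \text{ for all }y\in\operatorname{vert}\mathcal P\}.\tag{1}$$
It has $V+p$ facets and $F+1$ extreme rays. The rays are generated by $(0,-1)$ and by the vectors $(\lambda(v),v_p)$ with $v\in\operatorname{vert}\mathcal D$. We identify $v$ with $(\lambda(v),v_p)$. Linear programming duality gives the second description
$$\mathcal C_{\mathcal D}=\{(w,t): w\ge0,\ A^Tu=P^Tw,\ t\le b^Tu\ \text{ for some }u\ge0\}.\tag{2}$$

The dual algorithm (Ehrgott *et al.*, 2007, Algorithm 2) fixes $\hat d\in\operatorname{int}\mathcal D$. It starts from
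$$\mathcal S^0=\{v:\lambda(v)\ge0,\ v_p\le\lambda(v)^Ty^0\},$$
where $y^0$ minimizes $\lambda(\hat d)^Ty$ over $P(\mathcal X)$. Iteration $k$ selects a vertex $s^k\notin\mathcal D$ of $\mathcal S^{k-1}$ and performs a *cut at $s^k$*, which has three parts:

1. Find the boundary point $v^k$ of $\mathcal D$ between $\hat d$ and $s^k$.
2. Find a minimizer $y^k$ of $\lambda(v^k)^Ty$ over $P(\mathcal X)$.
3. Add the inequality $v_p\le\lambda(v)^Ty^k$ to obtain $\mathcal S^k$.

Each of the first two parts is a linear programme. The new inequality is valid for $\mathcal D$ and tight at $v^k$ (ibid., Proposition 5.1). We speak of *lexicographic cuts* if $y^0,y^1,\dots$ are always the lexicographically smallest minimizers.

Part (i) of the next proposition is the argument behind the original finiteness theorem. Part (ii) is the observation of Bökler and Mutzel (2015).

**Proposition 3.1**

*(i) The number of cuts is at most the number of faces of $\mathcal D$.*

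*(ii) With lexicographic cuts, $y^0,y^1,\dots$ are distinct vertices of $\mathcal P$.*

**Proof.** (i) The point $v^k$ is interior to $\mathcal S^{k-1}$. For $j<k$, the smallest face of $\mathcal D$ containing $v^j$ lies in the hyperplane of the $j$-th cut, and therefore in the boundary of $\mathcal S^{k-1}$. Hence the smallest faces containing $v^1,v^2,\dots$ are distinct.

(ii) The weights $\lambda(\hat d)$ and $\lambda(v^k)$ are strictly positive. The minimizers thus form a bounded face of $\mathcal P$, whose lexicographic minimum is a vertex. The new inequality is strict at $\hat d$ and tight at $v^k$, so $s^k$ violates it. Since $s^k$ satisfies all earlier inequalities, $y^k$ is new. $\square$

## 4 The Number of Flags

Let $\mathcal C\subseteq\mathbb R^r$ be any cone and let $\mathcal H=\mathcal H(\mathcal C)$. We count flags by summing over the quotients $\mathcal C/z$. The idea is that if there are many extreme rays, then most quotients have far fewer facets than $\mathcal C$.

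The first lemma is a weighted upper bound theorem. It combines the splitting into upward and downward directions of Seidel (1995) with a sampling argument in the spirit of Clarkson and Shor (1989).

Let $U$ be a subspace and $0\ne z\in U$. A set $B\subseteq\mathcal H$ is a *$(U,z)$-basis* if the restrictions of its members to $U$ form a basis of the space of linear forms on $U$ that vanish at $z$. Given weights $\rho:\mathcal H\to[0,\infty)$, put $\rho(T):=\prod_{h\in T}\rho(h)$ for $T\subseteq\mathcal H$. Let $\beta(z)$ be the sum of $\rho(B)$ over all $(U,z)$-bases $B$.

**Lemma 4.1** *If $Z\subseteq U$ consists of generators of distinct extreme rays of $\mathcal C$, then*
$$\sum_{z\in Z}\sqrt{\beta(z)}\le\exp\Big(\sum_{h\in\mathcal H}\rho(h)\Big).$$

**Proof.** Choose a linear form $\ell$ that is positive on $\mathcal C\setminus\{0\}$, and scale the elements of $Z$ so that $\ell=1$ on $Z$. Choose a linear form $g$ that is injective on $Z$. If all members of $T\subseteq\mathcal H$ vanish at some point of $Z$, let $\operatorname{lo}(T)$ and $\operatorname{hi}(T)$ be the common zeros in $Z$ with the smallest and the largest value of $g$. Put
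$$\beta^-(z):=\sum_{T:\operatorname{lo}(T)=z}\rho(T),\qquad \beta^+(z):=\sum_{T:\operatorname{hi}(T)=z}\rho(T).$$

Let $B$ be a $(U,z)$-basis. On $U$ we have $g-g(z)\ell=\sum_{h\in B}\alpha_hh$ for unique coefficients $\alpha_h$. Hence
$$g(z')-g(z)=\sum_{h\in B}\alpha_hh(z')\qquad\text{for all }z'\in Z.$$
Split $B$ into $B^-=\{h:\alpha_h<0\}$ and $B^+=B\setminus B^-$. All values $h(z')$ are nonnegative. The right-hand side is therefore nonnegative at every common zero of $B^-$ in $Z$, and nonpositive at every common zero of $B^+$ in $Z$. It follows that $\operatorname{lo}(B^-)=z=\operatorname{hi}(B^+)$.

The pair $(B^-,B^+)$ determines $B$, so $\beta(z)\le\beta^-(z)\beta^+(z)$. For either sign,
$$\sum_{z\in Z}\beta^\pm(z)\le\sum_{T\subseteq\mathcal H}\rho(T)=\prod_{h\in\mathcal H}(1+\rho(h))\le\exp\Big(\sum_{h\in\mathcal H}\rho(h)\Big).$$
The Cauchy–Schwarz inequality gives the claim. $\square$

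The number of facets alone is too coarse for our induction, because most forms in $\mathcal H$ may vanish on a common subspace. For a vector or a subspace $U$, let $\operatorname{supp}U$ be the set of $h\in\mathcal H$ that do not vanish identically on $U$. Define
$$d_i(\mathcal C):=\min\{|\operatorname{supp}U|:\dim U=i\},\qquad i=1,\dots,r.$$
In coding theory these numbers are called generalized Hamming weights (Wei, 1991). Writing $d_i=d_i(\mathcal C)$, we have $1\le d_1\le\dots\le d_r=|\mathcal H|$. We set $d_0:=0$.

**Lemma 4.2** *Let $r\ge2$ and $t\in\{1,\dots,r\}$. Let $Z_t$ be a nonempty set of generators of distinct extreme rays such that $d_{t-1}<|\operatorname{supp}z|\le d_t$ for all $z\in Z_t$. Let $(c_1,\dots,c_{r-1})$ be the sequence $(d_1,\dots,d_r)$ with its $t$-th entry deleted.*

*(i) We have $d_i(\mathcal C/z)\le c_i$ for all $z\in Z_t$ and $1\le i\le r-1$.*

*(ii) There is $u\in\{t,\dots,r\}$ with $d_u\le rd_t$ such that the numbers*
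$$q(z):=\prod_{i=1}^{u-1}\frac{d_i(\mathcal C/z)}{c_i}$$
*satisfy $\sum_{z\in Z_t}\sqrt{q(z)}\le M_r:=\sqrt{r!}\,\exp(2r)$.*

**Proof.** For each $i$ choose an $i$-dimensional subspace $U_i$ with $|\operatorname{supp}U_i|=d_i$. If $i<t$ and $z\in Z_t$, then $z\notin U_i$, because $|\operatorname{supp}z|>d_i$.

(i) By (F1), passing to the quotient does not enlarge the support of a subspace. For $i<t$ the image of $U_i$ has dimension $i$, which gives $d_i(\mathcal C/z)\le d_i$. For $i\ge t$ the image of $U_{i+1}$ has dimension at least $i$, which gives $d_i(\mathcal C/z)\le d_{i+1}$.

(ii) Let $U$ be the linear hull of $Z_t\cup U_1\cup\dots\cup U_t$, and let $u:=\dim U\ge t$. The space $U$ has a basis of vectors whose supports have size at most $d_t$. Hence $d_u\le|\operatorname{supp}U|\le rd_t$. Using indicator functions, define
$$\rho:=\frac{\mathbf 1_{\operatorname{supp}U}}{d_t}+\sum_{i=1}^{t-1}\frac{\mathbf 1_{\operatorname{supp}U_i}}{d_i}.$$
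Then $\sum_h\rho(h)\le2r$. Fix $z\in Z_t$. We bound from below both the weight and the number of the $(U,z)$-bases.

A $(U,z)$-basis $B$ has $u-1$ members. All of them lie in $\operatorname{supp}U$, so each has weight at least $1/d_t$, and $1/d_t\ge1/c_i$ for $i\ge t$. Now let $i<t$. The common kernel of $B$ in $U$ is $\mathbb Rz$, which meets $U_i$ only in the origin. At least $i$ members of $B$ therefore lie in $\operatorname{supp}U_i$, and these have weight at least $1/d_i=1/c_i$. So for every $i\le u-1$ the $i$-th largest weight in $B$ is at least $1/c_i$, and
$$\rho(B)\ge\prod_{i=1}^{u-1}\frac1{c_i}.$$

To count the bases, choose their members one at a time. Suppose that $j<u-1$ forms have been chosen, that they vanish at $z$, and that they are independent on $U$. The image in $\mathbb R^r/\mathbb Rz$ of their common kernel in $U$ has dimension $i=u-1-j$. By (F1), at least $d_i(\mathcal C/z)$ forms in $\mathcal H$ vanish at $z$ but not on this kernel. Any of them can be chosen next. Thus there are at least $\prod_{i<u}d_i(\mathcal C/z)/(u-1)!$ bases.

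The two estimates give $\beta(z)\ge q(z)/r!$, and Lemma 4.1 completes the proof. $\square$

**Theorem 4.3** *For every $r\ge1$ there is a constant $C_r$ with the following property. Let $\mathcal C\subseteq\mathbb R^r$ be a cone with at most $\mu$ facets. Let $Z\subseteq\mathcal C$ have at most $\nu$ elements, where $\nu\ge2$. Then the number of flags of $\mathcal C$ spanned by $Z$ is at most*
$$C_r\,\nu^{\,r\left(1-\exp\left(-\frac{\ln\mu}{2\ln\nu}\right)\right)}.$$
*For $\mu=\nu$ this is $C_r\,\nu^{\kappa r}$.*

**Proof.** Fix $\nu$. For $s\ge1$ define
$$\gamma(s):=\exp\Big(-\frac{\ln s}{2\ln\nu}\Big)\in(0,1],\qquad \psi(s):=\nu^{1-\gamma(s)}.$$
The function $\gamma$ decreases and $\psi$ increases. The derivative of $\ln\psi$ with respect to $\ln s$ is $\gamma(s)/2$. Hence $\ln\psi$ is concave in $\ln s$, and
$$\psi(s')\le\psi(s)\,(s'/s)^{\gamma(s)/2}\qquad\text{for all }s,s'\ge1.\tag{3}$$

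Let $\Phi(\mathcal C,Z)$ be the number of flags spanned by $Z$. We prove by induction on $r$ that
$$\Phi(\mathcal C,Z)\le C_r\prod_{i=1}^r\psi(d_i(\mathcal C)).\tag{4}$$
Since $d_i(\mathcal C)\le\mu$, this implies the theorem. For $r=1$, inequality (4) holds with $C_1=1$.

Let $r\ge2$. For each extreme ray that has a generator in $Z$, choose one such generator. Partition the chosen vectors into the classes
$$Z_t=\{z:d_{t-1}<|\operatorname{supp}z|\le d_t\},\qquad t=1,\dots,r.$$
A flag spanned by $Z$ has $E_1=\mathbb Rz$ for one chosen $z$. It is determined by $z$ and by its image in $\mathcal C/z$. That image is a flag spanned by the image of $Z$, which has at most $\nu$ elements. The induction hypothesis gives
$$\Phi(\mathcal C,Z)\le C_{r-1}\sum_{t=1}^r\ \sum_{z\in Z_t}\ \prod_{i=1}^{r-1}\psi(d_i(\mathcal C/z)).\tag{5}$$

Fix $t$ with $Z_t\ne\emptyset$. Take $c_i$, $u$ and $q$ from Lemma 4.2, and put $\bar\gamma:=\gamma(d_u)$. For $i<u$ we have $c_i\le d_u$, so $\gamma(c_i)\ge\bar\gamma$. As $d_i(\mathcal C/z)/c_i\le1$, inequality (3) yields
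$$\psi(d_i(\mathcal C/z))\le\psi(c_i)\Big(\frac{d_i(\mathcal C/z)}{c_i}\Big)^{\bar\gamma/2}\qquad(i<u).$$
For $i\ge u$ we use only $\psi(d_i(\mathcal C/z))\le\psi(c_i)$. Multiplying these inequalities, we get
$$\prod_{i=1}^{r-1}\psi(d_i(\mathcal C/z))\le q(z)^{\bar\gamma/2}\prod_{i\ne t}\psi(d_i).$$

By Hölder's inequality and Lemma 4.2(ii),
$$\sum_{z\in Z_t}q(z)^{\bar\gamma/2}\le\nu^{1-\bar\gamma}\Big(\sum_{z\in Z_t}\sqrt{q(z)}\Big)^{\bar\gamma}\le M_r\,\psi(d_u).$$
Finally, $d_t\le d_u\le rd_t$ and (3) give $\psi(d_u)\le\sqrt r\,\psi(d_t)$. The sum over $Z_t$ in (5) is therefore at most $\sqrt r\,M_r\prod_{i=1}^r\psi(d_i)$. This proves (4) with $C_r=r^{3/2}M_rC_{r-1}$. $\square$

Every flag is spanned by any set that contains a generator of each extreme ray. Applying the theorem to the cone over a polytope, and to the cone (1), we obtain the following.

**Corollary 4.4** *A $p$-dimensional polytope with at most $\nu$ vertices and at most $\nu$ facets has $O(\nu^{\kappa(p+1)})$ flags and faces. The cone $\mathcal C_{\mathcal D}$ of problem (P) has $O(N^{\kappa(p+1)})$ flags and faces.*

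The next example transfers the known lower bound from joins of polygons to problem (P).

**Example 4.5** Let $k=\lfloor(p+1)/3\rfloor$. Take the join of $k$ polygons with $s$ vertices each and of $p+1-3k$ points. This is a $p$-dimensional polytope with $O(s)$ vertices and facets. Its cone is the Cartesian product of the cones of the factors, so it has at least $(2s+2)^k$ faces.

We first create a simple vertex. If a vertex is truncated, the vertex figure of each new vertex is a pyramid over a vertex figure of the old vertex figure. Truncating suitable new vertices in turn, we reach a simple vertex after at most $p-1$ truncations. Each truncation adds one facet, at most doubles the number of vertices, and does not decrease the number of faces.

In the cone over the resulting polytope, choose coordinates $(w,t)$ in which the simple vertex generates the ray through $(0,-1)$ and its $p$ facets are $w_j\ge0$. Every other facet form is positive at $(0,-1)$. After scaling it equals $w^Ty-t$ for some $y\in\mathbb R^p$. Let these vectors $y$ be the columns of $P$, and let $\mathcal X$ be the standard simplex. Then the cone is $\mathcal C_{\mathcal D}$. We have $N=O(s)$, while $\mathcal D$ has $\Omega(s^k)$ faces.

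For $p\equiv2\pmod 3$ we have $k=(p+1)/3$. So $\kappa$ cannot be replaced in Corollary 4.4 by a number below $1/3$.

## 5 The Dual Algorithm Guided by Flags

We now specify how the dual algorithm finds its next vertex $s^k$. The outer approximation is stored only by its inequalities. We move from flag to neighbouring flag, as in gift wrapping and in the cell-tuple structure of Brisson (1993), and we cut as soon as we meet a vertex outside $\mathcal D$. Interrupting an enumeration at the first wrong vertex is an idea from the primal–dual method of Bremner *et al.* (1998). The following observation shows that a cut never invalidates earlier work.

**Proposition 5.1** *Let $\mathcal C\subseteq\mathcal S'\subseteq\mathcal S$ be cones. A flag of $\mathcal S$ that is spanned by a subset of $\mathcal C$ is also a flag of $\mathcal S'$.*

**Proof.** Since $\mathcal S\cap E_i$ is a face of $\mathcal S$, the set $\mathcal S'\cap E_i$ is a face of $\mathcal S'$. It contains $\mathcal C\cap E_i$, which spans $E_i$. $\square$

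For the algorithm we assume that the data are rational, with encoding length $L$. The cone $\mathcal S\supseteq\mathcal C_{\mathcal D}$ is the homogeneous form of the current outer approximation. Its extreme rays are represented by $(0,-1)$ and by vectors $(w,t)$ with $e^Tw=1$. The set $Z$ holds the extreme rays of $\mathcal C_{\mathcal D}$ confirmed so far.

Each stored flag comes with vectors $z^1,\dots,z^{p+1}\in Z$ such that $E_i=\operatorname{span}\{z^1,\dots,z^i\}$. When a flag is stored, its positions $1,\dots,p$ are declared *open*.

**Algorithm 1.**

*Initialization.*

(i1) Compute $y^I$. Set $\hat d:=(\frac1p,\dots,\frac1p,\min_jy^I_j-1)^T$ and compute $y^0$ lexicographically.

(i2) Set $\mathcal S:=\{(w,t):w\ge0,\ t\le w^Ty^0\}$.

(i3) Set $z^1:=(0,-1)$ and $z^{j+1}:=(e^j,y^I_j)$ for $j=1,\dots,p$. Let $Z$ be the set of these vectors, and store the flag they define. Report $y^0$ and $z^2,\dots,z^{p+1}$.

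*Iteration steps.*

(k1) If no stored flag has an open position, stop. Otherwise choose a stored flag $E$, with vectors $z^1,\dots,z^{p+1}$, and an open position $i$ of $E$.

(k2) Compute the $i$-neighbour $E'$ of $E$ in $\mathcal S$, and an extreme ray $z$ of $\mathcal S$ in $E'_i\setminus E_{i-1}$.

(k3) If $z\notin Z$, test whether $z\in\mathcal C_{\mathcal D}$. If so, add $z$ to $Z$ and report it. If not, perform a lexicographic cut at $z$, report the new vertex of $\mathcal P$, and return to (k2).

(k4) If $E'$ is not yet stored, store it with the vectors $z^1,\dots,z^{i-1},z,z^i,z^{i+2},\dots,z^{p+1}$.

(k5) Close position $i$ of $E$ and go to (k1).

*Results.*

(r1) The stored flags are exactly the flags of $\mathcal C_{\mathcal D}$.

(r2) Every vertex of $\mathcal P$ has been reported exactly once, and $\mathcal S=\mathcal C_{\mathcal D}$.

(r3) Every vertex of $\mathcal D$, and thus every facet of $\mathcal P$, has been reported exactly once.

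**Details of Algorithm 1.** The invariant is that each stored flag is a flag of $\mathcal S$ spanned by $Z$. By Proposition 5.1, such a flag survives all later cuts and is a flag of $\mathcal C_{\mathcal D}$. Let $\mathcal G$ be the current set of linear forms defining $\mathcal S$. By Proposition 3.1(ii), $|\mathcal G|\le V+p$, and all these forms have encoding length $\operatorname{poly}(L)$. The extreme rays of $\mathcal S$ then have encoding length $\operatorname{poly}(L)$ as well.

(i1) The set $\mathcal D$ contains all $v$ with $\lambda(v)\ge0$ and $v_p\le\min_jy^I_j$. Hence $\hat d\in\operatorname{int}\mathcal D$.

(i3) The listed vectors generate extreme rays of $\mathcal C_{\mathcal D}$. For $i\le p$, the first $i$ of them span the subspace $\{w_i=\dots=w_p=0\}$, which meets $\mathcal S$ in a face. So the invariant holds initially.

(k2) The image of $\mathcal S\cap E_{i+1}$ modulo $E_{i-1}$ is a two-dimensional cone, described by the forms in $\mathcal G$ that vanish on $E_{i-1}$. One of its extreme rays is generated by $z^i$. The other is generated by $a:=z^{i+1}-\theta z^i$, where
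$$\theta:=\min\Big\{\frac{h(z^{i+1})}{h(z^i)}: h\in\mathcal G,\ h=0\text{ on }E_{i-1},\ h(z^i)>0\Big\}.\tag{6}$$
Thus $E_i'=E_{i-1}+\mathbb Ra$.

Every form in $\mathcal G$ that does not vanish on $E_{i-1}$ is positive at $c:=z^1+\dots+z^{i-1}$. A second ratio test therefore gives $\sigma\ge0$ with $z:=a+\sigma c\in\mathcal S$. This point lies in $E'_i\setminus E_{i-1}$.

It remains to make $z$ extreme. Let $\ell$ be the sum of the $p+1$ forms from (i2), which is positive on $\mathcal S\setminus\{0\}$. If the smallest face containing $z$ has dimension greater than one, choose a nonzero direction in its linear hull on which $\ell$ vanishes. The line through $z$ in this direction meets the face in a bounded segment. Both endpoints lie in faces of smaller dimension, and at least one lies outside $E_{i-1}$. Replace $z$ by such an endpoint. After at most $p$ repetitions $z$ is extreme, and we rescale it.

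The whole step needs $O(|\mathcal G|)$ arithmetic operations on numbers of length $\operatorname{poly}(L)$.

(k3) Since $(0,-1)\in Z$, a vector $z=(w,t)\notin Z$ is a vertex of the current outer approximation of $\mathcal D$. It belongs to $\mathcal C_{\mathcal D}$ if and only if $t\le\min\{w^TPx:x\in\mathcal X\}$. The test is one linear programme, and a lexicographic cut needs $O(1)$ more.

(k4) The listed vectors belong to $Z$. They span the members of $E'$ because $z\in E'_i\setminus E_{i-1}$ and $z^i\in E_{i+1}\setminus E_i'$. So the invariant is preserved. We identify a flag by the reduced echelon forms of its subspaces and keep these keys in a trie. A search or an insertion takes time $\operatorname{poly}(L)$.

(r1) Each execution of (k2) leads to a cut or closes a position, so the algorithm is finite. When position $i$ of $E$ is closed, both $E$ and $E'$ are flags of $\mathcal C_{\mathcal D}$. By (F2), $E'$ is the $i$-neighbour of $E$ in $\mathcal C_{\mathcal D}$. At termination the stored set is closed under taking neighbours, and (F3) applies.

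(r2) Each facet of $\mathcal C_{\mathcal D}$ spans the member $E_p$ of a stored flag. This is also a flag of $\mathcal S$, so the inequality of the facet belongs to $\mathcal G$. There are no repetitions by Proposition 3.1(ii).

(r3) Each extreme ray of $\mathcal C_{\mathcal D}$ spans the member $E_1$ of a stored flag, and hence belongs to $Z$. A vector is reported only when it enters $Z$.

**Theorem 5.2** *Fix $p\ge2$. Let (P) be feasible with all objectives bounded below, and let $N=V+F$ and $\kappa=1-\exp(-1/2)$.*

*(i) Every run of the dual algorithm of Ehrgott, Löhne and Shao has $O(N^{\kappa(p+1)})$ iterations. This holds for any interior point, any vertex selection and any choice of optimal solutions.*

*Suppose in addition that the data are rational with encoding length $L$.*

*(ii) Algorithm 1 is a run of that algorithm with exactly $V-1$ cuts. It computes all vertices and facets of $\mathcal P$ in time*
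$$V\cdot N^{\kappa(p+1)}\operatorname{poly}(L).$$
*At any moment after the initialization, if $j$ vertices and facets have been reported, the time spent so far is at most $j^{\kappa(p+1)+1}\operatorname{poly}(L)$.*

*(iii) All vertices and facets of $\mathcal P$ can be computed in time $N^{\kappa(p+1)}\operatorname{poly}(L)$.*

**Proof.** (i) Combine Proposition 3.1(i) with Corollary 4.4.

(ii) Correctness and the number of cuts follow from (r2) and (r3). Suppose that $j$ items have been reported. Then $|Z|\le j+1$ and $|\mathcal G|\le j+p$. Theorem 4.3, applied to $\mathcal S$ and $Z$, shows that the number $\Phi$ of stored flags is $O(j^{\kappa(p+1)})$.

Step (k2) has been started at most $p\Phi+j+1$ times. Each execution, together with the steps that follow it, takes time $|\mathcal G|\operatorname{poly}(L)$. Note that $\kappa(p+1)>1$. Both time bounds now follow from $|\mathcal G|\le\min\{j,V\}+p$ and $j\le N$.

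(iii) Run the same search with $\mathcal S=\mathcal C_{\mathcal D}$ from the start, represented by (2). No cuts are needed. In (k2), replace (6) by the linear programme
$$\theta=\max\{\theta': z^{i+1}-\theta'z^i\in\mathcal C_{\mathcal D}+E_{i-1}\},$$
and define $a$ and $E'_i$ as before.

The linear form on $E_i'$ that vanishes on $E_{i-1}$ and equals one at $a$ has a positive maximum on the polytope $\{z\in\mathcal C_{\mathcal D}\cap E'_i:\ell(z)=1\}$. Its lexicographically smallest maximizer generates an extreme ray outside $E_{i-1}$. Thus (k2) consists of $O(1)$ linear programmes. They have size $\operatorname{poly}(L)$, since all stored vectors are normalized extreme rays of $\mathcal C_{\mathcal D}$.

The step is executed $p$ times per flag, and Corollary 4.4 bounds the number of flags. The facets and vertices of $\mathcal P$ are read off from the members $E_1$ and $E_p$ of the flags. $\square$

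**Remark 5.3** The method in (iii) is gift wrapping applied to a projection; compare Jones *et al.* (2004). The new ingredient there is the bound on its running time. The proof also shows that the times in (ii) and (iii) are at most $V\Phi\operatorname{poly}(L)$ and $\Phi\operatorname{poly}(L)$, where $\Phi$ is the number of flags of $\mathcal C_{\mathcal D}$. By the upper bound theorem for flags (Bayer and Billera, 1985), $\Phi=O(\min\{V,F\}^{\lfloor p/2\rfloor})$. The classical estimates thus remain valid for both methods.

## 6 Weight Set Decomposition

Let $\Lambda:=\{w\in\mathbb R^p:w\ge0,\ e^Tw=1\}$. For a vertex $y$ of $\mathcal P$, let $\Lambda(y)$ be the set of $w\in\Lambda$ for which $y$ minimizes $w^Ty'$ over $y'\in\mathcal P$. These sets are the images under $\lambda$ of the non-vertical facets of $\mathcal D$, and they decompose $\Lambda$ (Ehrgott *et al.*, 2007, Proposition 6.1). The decomposition has $V$ full-dimensional cells and $F$ vertices. Our results bound its entire structure.

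**Proposition 6.1** *For fixed $p$, the weight set decomposition has a triangulation with $O(N^{\kappa(p+1)})$ simplices. For rational data it can be computed in time $N^{\kappa(p+1)}\operatorname{poly}(L)$.*

**Proof.** The full-dimensional simplices of a barycentric subdivision correspond to the flags of $\mathcal C_{\mathcal D}$ whose member $E_p$ has the form $\{t=w^Ty\}$. Corollary 4.4 bounds their number, and the proof of Theorem 5.2(iii) lists them.

It remains to fix one relative interior point for each face in these flags. When the face first occurs, as a member $E_i$, take the mean of the stored vectors $z^1,\dots,z^i$. They lie in the face and span it, so their mean lies in its relative interior. $\square$

## 7 Comparison of the Exponents

Table 1 lists the exponent of $N$ in the classical bound on the number of flags, in Corollary 4.4, and in Example 4.5. The middle row is also the exponent of the running time in Theorem 5.2(iii).

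| $p$ | 5 | 6 | 7 | 8 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|
| Upper bound theorem, $\lfloor p/2\rfloor$ | 2 | 3 | 3 | 4 | 5 | 10 | 25 |
| Corollary 4.4, $\kappa(p+1)$ rounded up | 2.37 | 2.76 | 3.15 | 3.55 | 4.33 | 8.27 | 20.07 |
| Example 4.5, $\lfloor(p+1)/3\rfloor$ | 2 | 2 | 2 | 3 | 3 | 7 | 17 |

Table 1: Upper and lower exponents for the number of flags.

The new exponent is smaller than the classical one for $p=6$ and for every $p\ge8$, and the difference grows linearly with $p$. For $p\le5$ and $p=7$ it does not improve on known bounds. The constants $C_r$ grow rapidly, and we make no claim about practical computation times.

Two questions remain open. The first is whether the best constant in Corollary 4.4, which lies between $1/3$ and $\kappa$, equals $1/3$. The second is whether a method that avoids listing all faces can reach a smaller exponent. Example 4.5 does not exclude this.
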